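# REPETITIONS INSTEAD OF BRANCHING: LOGARITHMIC CERTIFICATES FOR ROBUST STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound methods for robust stability prune with the $(D,G)$-scaling bound for $\mu$, whose conservatism is usually blamed on repeated parameters in the linear fractional transform (LFT). We ask how much conservatism remains when the LFT of a given system may be chosen freely. Every well-posed system with real parameters in a box has an equivalent LFT with $O(\log(1/\epsilon))$ repetitions on which frequency-dependent scalings certify the worst-case spectral abscissa within $\epsilon$, without branching. This order is optimal for a system with three parameters, even if one may branch and change the LFT from box to box. With constant scalings and parameter-dependent state coordinates, $O(\log^3(1/\epsilon))$ repetitions suffice, and for one parameter the worst-case order is exactly $\log^2(1/\epsilon)$. The upper bounds are existence results for a fixed system, and their constants are very large.

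**Keywords.** Branch and bound · parametric robustness · linear fractional representation · $(D,G)$-scaling · Positivstellensatz · rational approximation

## 1. Introduction

A system which depends rationally on uncertain parameters can be written as an LFT in many ways. All of them describe the same family of systems, but the $\mu$-upper bound of Fan *et al.* [7] may take different values on them. It is customary to look for an LFT with few repetitions of each parameter [10], and to remove the remaining conservatism by subdividing the parameter box [1].

Ravanbod, Noll and Apkarian [22] develop this strategy for the worst-case spectral abscissa, the distance to instability and the worst-case $H_\infty$-performance. They observe that many repetitions usually mean strong conservatism and slow convergence [22, Remark 6]. Here we ask the opposite question. *Can additional repetitions remove the conservatism, and how many does it take?*

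We show that they can. For every well-posed system, $O(\log(1/\epsilon))$ suitably placed repetitions make the test with frequency-dependent scalings accurate to $\epsilon$ on the undivided box (Theorem 1, Corollary 1). In contrast, an LFT of minimal order may need more than $\epsilon^{-2}$ boxes (Proposition 1). For a system with three parameters, the logarithm cannot be improved by any combination of branching and remodeling (Theorem 2). Constant scalings require a parameter-dependent change of state coordinates in general, and may then need $\log^2(1/\epsilon)$ repetitions (Theorem 3).

Asymptotically exact tests have previously been obtained from hierarchies of LMIs, see Bliman [4], Henrion *et al.* [11] and Scherer [23], and from subdivision, see Oishi [19]. For polynomial sums of squares on a cube, the worst-case degree grows like a power of $1/\epsilon$; see Baldi and Slot [2], and [5] for optimal bounds. Peaucelle *et al.* [20] use redundant implicit equations to improve multiplier tests. For complex parameters, Grinshpan *et al.* [9] construct contractive realizations under a hypothesis on the Agler norm, with no bound on the order. To our knowledge neither the optimal rate nor the asymptotic exactness of the unmodified real $(D,G)$-test over equivalent LFTs was known. Unlike the hierarchies, our construction does not find its certificate by convex optimization, and we claim no gain in running time.

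Our method has three ingredients. The first is the known fact that scalings test robustness against noncommuting parameters [16, 17, 3]. Choosing an LFT then means lifting a function to noncommuting variables with little growth of its spectrum, which recalls Pedersen's formula for quotients of $C^*$-algebras [21]. The second is Stengle's Positivstellensatz with coefficient-independent degrees [24, 15], which is also the starting point of [25]. We apply it on a slightly enlarged cube, a device used in [2]. The third is Newman's rational approximation of the square root [18]. It lets us lift products of positive factors at logarithmic cost, and this is the step which produces the rate.

Section 2 defines the tests and section 3 relates them to noncommuting parameters. Positive representations are constructed in section 4 and applied to the spectral abscissa in section 5. Section 6 proves the lower bound, and section 7 deals with constant scalings. Section 8 treats the distance to instability and $H_\infty$-performance.

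## 2. Problem setting

Put $Q=[-1,1]^m$ and $Q_\eta=(1+\eta)Q$. A *representation* of a real rational matrix function $F$ is a quadruple $\mathbf F=(A,B,C,D)$ of real matrices with
$$F(\delta)=A+B\Delta(I-D\Delta)^{-1}C,\qquad \Delta=\operatorname{diag}[\delta_1I_{r_1},\dots,\delta_mI_{r_m}].\tag{1}$$
Its *order* is the total number of repetitions $r_1+\dots+r_m$. It is *well-posed* on a set if $\det(I-D\Delta)\ne0$ there. Representations of the same function are *equivalent*.

A system with $n$ states is a representation of an $n\times n$ function $A(\delta)$. Writing $\alpha$ for the largest real part of an eigenvalue, we wish to certify the value
$$\alpha^*=\max_{\delta\in Q}\alpha(A(\delta)).$$
A *scaling* is a pair of Hermitian matrices $\mathcal D\succ0$ and $\mathcal G$, block diagonal with blocks of sizes $r_i$. Put $M(s)=C(sI-A)^{-1}B+D$ and
$$\Lambda(M)=M^H\mathcal DM+j(\mathcal GM-M^H\mathcal G)-\mathcal D.$$

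**Definition 1.** A representation *passes $\mathscr P_{\rm freq}$ at level $a$* if $\alpha(A)<a$ and for every $\omega\in\mathbb R\cup\{\infty\}$ there is a scaling with $\Lambda(M(a+j\omega))\prec0$. It *passes $\mathscr P_{\rm const}$* if, in addition, one scaling serves for all these $\omega$. □

Either test certifies $\alpha^*<a$. The test $\mathscr P_{\rm const}$ is that of [22, (19), (20)], with $\omega$ ranging over the whole axis. The small gain test and the LMI test of Graham *et al.* [8], also used in [22], restrict the scalings of $\mathscr P_{\rm freq}$. Lower bounds for $\mathscr P_{\rm freq}$ therefore apply to them as well.

On a subbox $\boldsymbol\Delta=\prod[c_i-h_i,c_i+h_i]$ with $h_i>0$, one substitutes $\delta_i=c_i+h_i\widetilde\delta_i$ and tests a representation in the variable $\widetilde\delta\in Q$. The loop transformation of [1, 22] provides such a representation without changing the order.

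## 3. Noncommuting parameters

Let $\mathcal X$ be the set of all tuples $X=(X_1,\dots,X_m)$ of Hermitian contractions of a common size $N\ge1$. Put $\Delta(X)=\operatorname{diag}[I_{r_i}\otimes X_i]$. Constant matrices are tacitly tensored with $I_N$.

**Definition 2.** A representation $\mathbf F$ is *regular* if $I-D\Delta(X)$ is invertible for every $X\in\mathcal X$. Its value $\mathbf F(X)$ is then given by (1) with $\Delta(X)$ in place of $\Delta$. We write $\mathbf F\succ0$ if $\mathbf F$ is regular and all its values are Hermitian and positive definite. Other inequalities are understood likewise. □

Equivalent representations agree for $N=1$, but not in general for $N>1$.

3.1. **What the scalings test.** The following is a form of the duality in [16, 17]. We include the proof.

**Lemma 1.** *Let $q=Cx+Dp$ with complex $C,D$, and let $\Pi$ be a Hermitian form in $(x,p)$. The following are equivalent:*

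i. *Some scaling satisfies, for all $(x,p)\ne0$,*
$$\Pi(x,p)+q^H\mathcal Dq-p^H\mathcal Dp+j(p^H\mathcal Gq-q^H\mathcal Gp)<0.\tag{2}$$

ii. *For every $X\in\mathcal X$, every nonzero solution $(x,p)$ of $p=\Delta(X)q$ satisfies $\Pi(x,p)<0$.*

*Proof.* Assume i. and tensor (2) with $I_N$. The scalings commute with $\Delta(X)$. Hence for $p=\Delta(X)q$ the $\mathcal G$-term vanishes and the $\mathcal D$-terms have a nonnegative sum. This gives ii.

Suppose i. fails. The forms in (2) make up a convex set which misses the negative definite cone. By separation, some nonzero $Z\succeq0$ has nonnegative trace pairing with all of them. Write $Z=\zeta\zeta^H$, where $\zeta=\begin{bmatrix}x\\p\end{bmatrix}$ has $N$ columns, and split $p$ and $q=Cx+Dp$ into blocks of $r_i$ rows. Varying the scaling gives
$$\operatorname{tr}(Z\Pi)\ge0,\qquad p_ip_i^H\preceq q_iq_i^H,\qquad q_ip_i^H=p_iq_i^H.$$
Thus $q_i^Hv\mapsto p_i^Hv$ is a well-defined symmetric contraction on the range of $q_i^H$. By Krein's theorem [14], a symmetric contraction on a subspace extends to a Hermitian contraction $Y_i$ on the whole space. So $p_i=q_iY_i$. Stacking the rows of $\zeta$ into a vector violates ii. for $X_i=Y_i^T$. □

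**Lemma 2.** *A system $\mathbf A$ passes $\mathscr P_{\rm freq}$ at level $a$ if and only if it is regular and $\alpha(\mathbf A(X))<a$ for all $X\in\mathcal X$. If it is regular and $\mathbf A(X)+\mathbf A(X)^H\prec2aI$ for all $X\in\mathcal X$, then it passes $\mathscr P_{\rm const}$ at level $a$.*

*Proof.* 1) All these conditions imply $\alpha(A)<a$. Let $s=a+j\omega$. By Lemma 1, with no variable $x$ and $\Pi=0$, a scaling exists for $M(s)$ if and only if $p=\Delta(X)M(s)p$ never has a nonzero solution. For $\omega=\infty$ this is regularity. Given regularity and finite $\omega$, nonzero solutions correspond through $x=(sI-A)^{-1}Bp$ to eigenvectors of $\mathbf A(X)$ with eigenvalue $s$. So the test says that no $\mathbf A(X)$ has an eigenvalue on the line $\operatorname{Re}s=a$. Following the eigenvalues of $\mathbf A(tX)$, $0\le t\le1$, proves the first claim.

2) Take $\Pi(x,p)=2\operatorname{Re}x^H((A-aI)x+Bp)$. A nonzero solution of $p=\Delta(X)q$ has $x\neq0$ by regularity, and then $\Pi=2\operatorname{Re}x^H(\mathbf A(X)-aI)x<0$. Lemma 1 gives one scaling satisfying (2). Substitute $x=(sI-A)^{-1}Bp$, or $x=0$ for $\omega=\infty$. Then $\Pi=0$, and (2) becomes $\Lambda(M(s))\prec0$. □

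In particular, a system which passes $\mathscr P_{\rm freq}$ at some level passes it at all higher levels. For $m=1$ the test is exact, because $X_1$ can be diagonalized.

3.2. **Operations on representations.** The usual interconnections respect noncommutative evaluation.

**Lemma 3.** *Let $\mathbf F,\mathbf G$ be regular and of compatible sizes. There are regular representations $\mathbf F+\mathbf G$ and $\mathbf F\mathbf G$, whose order is the sum of the orders, and $\mathbf F^T$, of the same order as $\mathbf F$. Their values are $\mathbf F(X)+\mathbf G(X)$, $\mathbf F(X)\mathbf G(X)$ and $\mathbf F(X)^H$. If all $\mathbf F(X)$ are invertible, there is a regular $\mathbf F^{-1}$ of the same order with values $\mathbf F(X)^{-1}$.*

*Proof.* Parallel and series connections have a block triangular $D$-matrix, up to a permutation of the channels. The transpose is $(A^T,C^T,B^T,D^T)$. For the inverse, $A$ is invertible because it is the value at $X=0$. Take $(A^{-1},-A^{-1}B,CA^{-1},D-CA^{-1}B)$, which is regular because
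$$\det\big(I-(D-CA^{-1}B)\Delta(X)\big)=\det(I-D\Delta(X))\det(A^{-1}\mathbf F(X)).\qquad\square$$

Writing each monomial as $\delta_1^{k_1}\cdots\delta_m^{k_m}$ gives every polynomial matrix a regular *ordered representation*. Its order is bounded in terms of $m$, the size and the degree. Its values are bounded by such a constant times the largest coefficient.

3.3. **A minimal representation can be very conservative.** Consider
$$A(\delta)=\begin{bmatrix}0&\delta_1&0\\ \delta_2&0&\delta_1\\0&-\delta_2&0\end{bmatrix}.\tag{3}$$
The characteristic polynomial is $s^3$, so $\alpha^*=0$. Both partial derivatives have rank two. Hence the representation with $D=0$ and $r_1=r_2=2$ has minimal order.

**Proposition 1.** *With this representation and its loop transforms, every covering of $Q$ by boxes which pass $\mathscr P_{\rm freq}$ at level $\epsilon>0$ has more than $\epsilon^{-2}$ boxes.*

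*Proof.* On a box with center $c$ and half-widths $h_i$, the value at $X$ is (3) with $Y_i=c_iI+h_iX_i$ in place of $\delta_i$. Let $X_1,X_2$ be two different Pauli matrices. Then $(Y_2Y_1-Y_1Y_2)v=s^2v$ for some $v\ne0$, where $s=(1+j)\sqrt{h_1h_2}$. The vector $(Y_1v,sv,-Y_2v)$ is an eigenvector with eigenvalue $s$. By Lemma 2 a box which passes has $h_1h_2<\epsilon^2$, hence area less than $4\epsilon^2$. □

## 4. Positive representations

In this section we show that a polynomial matrix which is positive definite on $Q_\eta$ has a positive representation of logarithmic order. Throughout, $0<\eta\le1$ and
$$g_i=(1+\eta)^2-\delta_i^2,\qquad g_J=\prod_{i\in J}g_i\quad(J\subset\{1,\dots,m\}).$$

4.1. **Products of positive factors.** The product $g_1(X_1)g_2(X_2)$ need not have a positive Hermitian part. We correct this with Newman's approximate square root [18].

**Lemma 4.** *Let $0<u<v$ and let $l\ge1$ be an integer. There is a quotient $\rho$ of two polynomials, both positive on $[0,\infty)$ and of degree at most $l(2+\log_2(v/u))$, such that*
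$$\big|(\rho(x)/\sqrt x)^{\pm1}-1\big|\le3^{1-l}\qquad(u\le x\le v).$$

*Proof.* Let $t_k=2^k\sqrt u$ for $0\le k\le\lceil\frac12\log_2(v/u)\rceil$. Write
$$\Phi(t)=\prod_k(t_k+t)^l=\Phi_0(t^2)+t\,\Phi_1(t^2),\qquad\rho=\Phi_0/\Phi_1.$$
For $t=\sqrt x$, all quotients $|t_k-t|/(t_k+t)$ are at most $1$, and one of them is at most $1/3$. So $z=\Phi(-t)/\Phi(t)$ satisfies $|z|\le3^{-l}$. It remains to note that $\rho(x)/t=(1+z)/(1-z)$. □

If $\mathbf F\succ0$, Horner's scheme and Lemma 3 give regular representations $\rho(\mathbf F)^{\pm1}$. Their order is at most $2l(2+\log_2(v/u))$ times that of $\mathbf F$.

**Lemma 5.** *Each $g_J$ has a representation with $0\preceq\mathbf g_J\preceq2\cdot16^m$, of order at most $c(m)\log(2/\eta)$. For $m=1$, order at most two suffices.*

*Proof.* For $|J|\le1$ use the ordered representation $\mathbf g_J$. In general, the spectrum of $\mathbf g_i(X)$ lies in $[2\eta,4]$. Take $\rho$ for this interval, with $l=l(m)$ so large that $\theta=3^{1-l}$ satisfies $(1+\theta)^{2m}\le2$. Define
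$$\mathbf V=\prod_{i\in J}\rho(\mathbf g_i),\qquad\mathbf U=\prod_{i\in J}\big(\mathbf g_i\,\rho(\mathbf g_i)^{-2}\big),\qquad\mathbf g_J=\tfrac12\mathbf V(\mathbf U+\mathbf U^T)\mathbf V^T,$$
with the factors in increasing order of $i$. For scalar parameters the factors $\rho(g_i)$ cancel, so this represents $g_J$ *exactly*.

At any $X\in\mathcal X$, each factor of $\mathbf U$ is within $(1+\theta)^2-1$ of the identity. Hence $\|\mathbf U(X)-I\|\le(1+\theta)^{2m}-1\le1$, which gives $0\preceq\mathbf U+\mathbf U^T\preceq4$. Moreover $\|\mathbf V(X)\|\le4^m$. The order follows from Lemmas 3 and 4. □

4.2. **Polynomial matrices.** Let $\Sigma_d$ be the set of finite sums of terms $g_Jv^2$, where the $v$ are real polynomials of degree at most $d$. At most $\binom{m+d}{m}$ terms are needed for each $J$. Also $\Sigma_d\Sigma_{d'}\subset\Sigma_{d+d'+2m}$.

We use the Positivstellensatz [24] with the degree bound of [15, Theorem 1.4.2], applied to the inconsistent inequalities $g_1,\dots,g_m,-f\ge0$:

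(P) *For all $m,d$ there is $d'$ with the following property. If $f$ has degree at most $d$ and is positive on $Q_\eta$, then $\sigma f=1+\sigma'$ for some $\sigma,\sigma'\in\Sigma_{d'}$.*

The number $d'$ depends neither on $\eta$ nor on the minimum of $f$.

**Proposition 2.** *Let $F$ be a symmetric $k\times k$ polynomial matrix of degree at most $d$, positive definite on $Q_\eta$. Then $F$ has a representation $\mathbf F\succ0$ of order at most $K\log(2/\eta)$, where $K=K(k,m,d)$. For $m=1$ the order is at most $K$.*

*Proof.* 1) Choose $\kappa>0$ such that $F-\kappa I\succ0$ on $Q_\eta$. Let $f_0=1,f_1,\dots,f_k$ be the leading principal minors of $F-\kappa I$. The $LDL^T$ factorization reads
$$F-\kappa I=\sum_{i=1}^k\frac{\xi_i\xi_i^T}{f_{i-1}f_i},$$
where the nonzero entries of the vector $\xi_i$ are $i\times i$ minors. By (P), $\sigma_if_{i-1}f_i=1+\sigma_i'$. Define
$$1+\tau_0=\prod_i(1+\sigma_i'),\qquad\tau_i=\sigma_i(1+\tau_0)\prod_{i'\ne i}(1+\sigma'_{i'}).$$
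Then
$$(1+\tau_0)^2(F-\kappa I)=\sum_{i=1}^k\tau_i\,\xi_i\xi_i^T.\tag{4}$$
Here $\tau_i\in\Sigma_{d''}$ and $\deg\xi_i\le d''$, with $d''$ depending only on $k,m,d$.

2) Represent each term $g_Jv^2$ of $\tau_i$ by $\mathbf v\,\mathbf g_J\mathbf v^T$, using Lemma 5 and an ordered representation $\mathbf v$. Summation gives $\boldsymbol\tau_i\succeq0$. With $\mathbf S=(1+\boldsymbol\tau_0)^{-1}I_k$ and ordered representations $\boldsymbol\xi_i$, put
$$\mathbf F=\kappa I+\mathbf S\Big(\sum_i\boldsymbol\xi_i\boldsymbol\tau_i\boldsymbol\xi_i^T\Big)\mathbf S.$$
This represents $F$ by (4), and $\mathbf F\succeq\kappa I$. The number of factors $\mathbf g_J$ and the total order of all other factors are bounded in terms of $k,m,d$. □

**Remark 1.** Step 2) applies to any identity (4) with these degree bounds. Suppose $\beta\ge1$ bounds $\kappa$, $1/\kappa$ and the coefficients of all $\xi_i$ and $v$. Since $\|\mathbf S(X)\|\le1$, we get $\beta^{-1}I\preceq\mathbf F\preceq K\beta^4I$, after increasing $K$.

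## 5. Worst case spectral abscissa

We now represent a system through a parameter-dependent Lyapunov function.

**Theorem 1.** *For all $n,m,r$ there is a constant $K$ with the following property. Let a system with $n$ states, $m$ parameters and order $r$ be well-posed and satisfy $\alpha(A(\delta))<a$ on $Q_\eta$, where $0<\eta\le1$. Then an equivalent representation of order at most $K\log(2/\eta)$ passes $\mathscr P_{\rm freq}$ at level $a$ on $Q$.*

*Proof.* 1) The polynomial $\psi=\det(I-D\Delta)$ is positive on $Q_\eta$. The matrix $A_0=\psi\cdot(A(\delta)-aI)$ is a polynomial of degree at most $r$ and is stable on $Q_\eta$.

Consider the operator $\mathcal L(Y)=-YA_0-A_0^TY$ on real symmetric matrices. Its eigenvalues have positive real part, so $\nu=\det\mathcal L>0$ on $Q_\eta$. The matrix $P_0=\operatorname{adj}(\mathcal L)(I)$ solves $\mathcal L(P_0)=\nu I$, and is therefore positive definite on $Q_\eta$. With $P=\psi P_0$ and $E=-P_0A_0$ we have
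$$A(\delta)=aI-P^{-1}E,\qquad E+E^T=\nu I.$$
The degrees of the polynomials $P,E,\nu$ are bounded in terms of $n$ and $r$.

2) Proposition 2 gives representations $\mathbf P\succ0$ and $\boldsymbol\nu\succ0$. Let $\mathbf E_0$ be the ordered representation of $E$, and put
$$\mathbf E=\tfrac12(\boldsymbol\nu I+\mathbf E_0-\mathbf E_0^T),\qquad\mathbf A=aI-\mathbf P^{-1}\mathbf E.\tag{5}$$
By Lemma 3, $\mathbf A$ is a regular representation of $A(\delta)$ of the required order.

3) If $\mathbf A(X)x=\lambda x$ with $x\ne0$, then
$$(a-\operatorname{Re}\lambda)\,x^H\mathbf P(X)x=\operatorname{Re}x^H\mathbf E(X)x=\tfrac12x^H\big(I\otimes\boldsymbol\nu(X)\big)x>0.$$
So $\alpha(\mathbf A(X))<a$, and Lemma 2 applies. □

**Corollary 1.** *For every system well-posed on $Q$ there is a constant $c$ such that, for $0<\epsilon\le\frac12$, an equivalent representation of order at most $c\log(1/\epsilon)$ passes $\mathscr P_{\rm freq}$ at level $\alpha^*+\epsilon$ on $Q$.*

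*Proof.* The system is well-posed and $A(\delta)$ is Lipschitz on a slightly larger cube. Eigenvalues are locally Hölder continuous with exponent $1/n$. Hence for a small constant $c_0>0$,
$$\alpha(A(\delta))<\alpha^*+\epsilon/2\quad\text{on }Q_\eta,\qquad\eta=c_0\epsilon^n.\tag{6}$$
Now apply Theorem 1. □

**Remark 2.** The new representation has the same states and the same matrix $A(\delta)$. If the local solver has found $\alpha^*$, branch and bound with $\mathscr P_{\rm freq}$ and tolerance $\epsilon$ stops at the root. The constant $K$, however, inherits the tower of exponentials in [15].

## 6. The logarithm is necessary

Consider the system with one state and three parameters
$$f(\delta)=-(y_1y_2+y_3),\qquad y_i=1+\delta_i\in[0,2],\tag{7}$$
for which $\alpha^*=0$. In the lower bound we allow arbitrary subdivision, a new representation on every box, and additional states. Call a representation *admissible* on a subbox of $Q$ if it represents a square matrix function, of any size, which has $f(\delta)$ as an eigenvalue throughout that box.

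**Lemma 6.** *Let $0<t_0\le t_1\le1$ and $0\le a\le t_0^2$. Suppose a subbox of $Q$ contains the points $y=(t_0,t_0,t_0^2)$ and $y=(t_1,t_1,t_1^2)$. If an admissible representation of order $R$ passes $\mathscr P_{\rm freq}$ at level $a$ on this box, then*
$$\log(t_1/t_0)\le19R.$$

*Proof.* 1) Write the box as $\prod[l_i,u_i]$ in the coordinates $y$. Then
$$0\le l_1,l_2\le t_0,\qquad0\le l_3\le t_0^2,\qquad u_1,u_2\ge t_1,\qquad u_3\ge t_1^2.$$
The normalized parameter $\widetilde\delta_i$ is affine in $y_i$, and $1-\widetilde\delta_i^2$ is a positive multiple of $(y_i-l_i)(u_i-y_i)$. The polynomial
$$\det\begin{bmatrix}sI-A&-B\widetilde\Delta\\-C&I-D\widetilde\Delta\end{bmatrix}$$
vanishes for $s=f(\delta)$ when $\delta$ is in the box, and hence for all $\delta\in\mathbb R^3$. At $s=a$ it equals $\det(aI-A)\det(I-\widetilde\Delta M)$, where $M=M(a)$ is real. So $I-\widetilde\Delta M$ is singular on the whole surface
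$$y_3=-y_1y_2-a.$$
In particular $R\ge1$, and we may assume $t_1>2t_0$.

2) On this surface the entries of $I-\widetilde\Delta M$ have degree at most one in each of $y_1,y_2$. Cramer's rule, applied to a largest nonzero minor, gives a nonzero real polynomial null vector $p(y_1,y_2)$ of degree at most $R-1$ in each variable. Put $q=Mp$, so that $p=\widetilde\Delta q$. With the scaling at $\omega=0$, define
$$\phi_0=-p^T\Lambda(M)p,\qquad\phi_i=(1-\widetilde\delta_i^2)\,q_i^T\mathcal D_iq_i\quad(i=1,2,3).$$
These are real polynomials of degree at most $2R$ in each variable. The polynomial $\phi_0$ is nonnegative and not identically zero. Since the $\mathcal G$-term vanishes,
$$\phi_0+\phi_1+\phi_2+\phi_3=0.\tag{8}$$

3) Let $2t_0<|y_1|,|y_2|<t_1$. For $i=1,2$ the factor $1-\widetilde\delta_i^2$ has the sign of $y_i$. If $y_1y_2>0$, then $y_3<l_3$. If $y_1y_2<0$, then $3t_0^2<y_3<t_1^2$. We obtain the following weak signs.

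| signs of $(y_1,y_2)$ | $\phi_0$ | $\phi_1$ | $\phi_2$ | $\phi_3$ |
|---|---|---|---|---|
| $(-,-)$ | $+$ | $-$ | $-$ | $-$ |
| $(-,+)$ | $+$ | $-$ | $+$ | $+$ |
| $(+,-)$ | $+$ | $+$ | $-$ | $+$ |
| $(+,+)$ | $+$ | $+$ | $+$ | $-$ |

By (8), for each $i\in\{0,1,2,3\}$ there is a quadrant in which $|\phi_i|=\sum_{k\ne i}|\phi_k|$. In particular, no $\phi_i$ is the zero polynomial.

For $(y_1,y_2)\in(2t_0,t_1)^2$, let $\overline\phi_i$ and $\underline\phi_i$ be the largest and smallest values of $|\phi_i|$ at the four points $(\pm y_1,\pm y_2)$. Then
$$\overline\phi_i\ge\sum_{k\ne i}\underline\phi_k\ge3\Big(\prod_{k\ne i}\underline\phi_k\Big)^{1/3}.$$
Multiplying the four inequalities gives, almost everywhere,
$$\sum_{i=0}^3\log(\overline\phi_i/\underline\phi_i)\ge4\log3.\tag{9}$$

4) A polynomial of low degree cannot be so asymmetric on many scales. For $\zeta\in\mathbb C\setminus\{0\}$,
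$$\int_0^\infty\left|\log\left|\frac{t-\zeta}{t+\zeta}\right|\right|\frac{dt}t\le\int_0^\infty\log\frac{t+|\zeta|}{\big|t-|\zeta|\big|}\,\frac{dt}t=\frac{\pi^2}2.$$
By factorization, every nonzero polynomial $\varphi(t)$ of degree at most $2R$ satisfies
$$\int_0^\infty\big|\log|\varphi(t)/\varphi(-t)|\big|\,\frac{dt}t\le\pi^2R.\tag{10}$$
The quantity $\log(\overline\phi_i/\underline\phi_i)$ is at most half the sum of the absolute differences of $\log|\phi_i|$ along the four sides of the rectangle $(\pm y_1,\pm y_2)$.

Put $L=\log(t_1/(2t_0))$ and integrate (9) over $(2t_0,t_1)^2$ against $dy_1dy_2/(y_1y_2)$. By (10), the difference along each side has integral at most $\pi^2RL$. Therefore
$$4L^2\log3\le4\cdot\tfrac12\cdot4\cdot\pi^2RL.$$
This gives $L\le2\pi^2R/\log3<18R$, and $\log(t_1/t_0)=L+\log2\le19R$. □

**Theorem 2.** *Let $0<\epsilon<1$. Suppose $Q$ is covered by finitely many subboxes, and that on the $k$th box some admissible representation of (7), of order $R_k$, passes $\mathscr P_{\rm freq}$ at level $\epsilon$. Then*
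$$\sum_kR_k\ge\frac1{38}\log\frac1\epsilon.$$

*Proof.* Each box meets the curve $y=(t,t,t^2)$, $\sqrt\epsilon\le t\le1$, in a closed interval of values of $t$, possibly empty. These intervals cover $[\sqrt\epsilon,1]$. Applying Lemma 6 to each nonempty one and summing gives $\frac12\log(1/\epsilon)\le19\sum_kR_k$. □

Thus the undivided box of Corollary 1 attains the optimal worst-case growth of the total order. No representation of (7) makes the test exact on $Q$, since order $R$ leaves a gap of at least $e^{-38R}$.

**Remark 3.** The sign pattern in step 3) is the classical obstruction to writing a product of constraints as a combination of the single constraints with sums of squares as weights, cf. [13, 2]. The logarithmic integral in step 4) is of the kind used in Newman's lower bound [18].

## 7. Constant scalings

For $\mathscr P_{\rm const}$ an equivalent representation is in general not enough, because of the following well-known fact.

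**Lemma 7.** *If a system passes $\mathscr P_{\rm const}$ at level $a$, there is a constant real $P\succ0$ with $PA(\delta)+A(\delta)^TP\prec2aP$ on $Q$.*

*Proof.* The strict Kalman–Yakubovich–Popov lemma [12] gives a Hermitian $P$ such that (2) holds with $\Pi=2\operatorname{Re}x^HP((A-aI)x+Bp)$. Substituting $p=\Delta q$ yields the inequality. At $\delta=0$ it implies $P\succ0$, since $\alpha(A)<a$. Finally replace $P$ by its real part. □

We therefore admit *similar* functions $T(\delta)A(\delta)T(\delta)^{-1}$, where $T$ is real rational, and is invertible and without poles on $Q$. They have the same spectral abscissa.

**Theorem 3.**

i. *Fix a system well-posed on $Q$. As $\epsilon\to0$, some function similar to $A(\delta)$ has a representation of order $O(\log^3(1/\epsilon))$ which passes $\mathscr P_{\rm const}$ at level $\alpha^*+\epsilon$ on $Q$. For $m=1$, order $O(\log^2(1/\epsilon))$ suffices.*

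ii. *Let $m=1$ and $A(\delta)=\begin{bmatrix}0&1\\-y&0\end{bmatrix}$ with $y=(1+\delta)/2$, so that $\alpha^*=0$. If a representation of order $R$ of a similar function passes $\mathscr P_{\rm const}$ at level $\epsilon$ on $Q$, then $\epsilon\ge\frac12e^{-9\sqrt{2R+3}}$.*

*Proof.* 1) Carry out the proof of Theorem 1 with $a=\alpha^*+\epsilon/2$ and $\eta$ as in (6). The coefficients of $P,E,\nu$ and of the $g_i$ are polynomials in $\epsilon$.

The identities (4) for $P$ and $\nu$ involve a fixed number of unknown coefficients, and are solvable for every small $\epsilon$. By the Tarski–Seidenberg theorem, the infimum of the possible bounds $\beta$ in Remark 1 is a finite semialgebraic function of $\epsilon$. It therefore grows at most like a power of $1/\epsilon$ [6, Section 2.6]. So for some constant $b>0$ and all small $\epsilon$, we can arrange in (5) that
$$\epsilon^bI\preceq\mathbf P\preceq\epsilon^{-b}I,\qquad\|\mathbf E(X)\|\le\epsilon^{-b}\quad(X\in\mathcal X).$$

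2) Apply Lemma 4 on $[\epsilon^b,\epsilon^{-b}]$, with the smallest $l$ for which $\theta=3^{1-l}\le\epsilon^{2b+1}/6$. Then $\rho$ has degree $O(\log^2(1/\epsilon))$. Put
$$\mathbf A'=\rho(\mathbf P)\,\mathbf A\,\rho(\mathbf P)^{-1}.$$
This represents a similar function, and it has the stated order by Proposition 2.

At a given $X$, put $Y=-\mathbf P^{-1/2}\mathbf E\mathbf P^{-1/2}$ and $Z=\rho(\mathbf P)\mathbf P^{-1/2}$. Then
$$\mathbf A'(X)-aI=ZYZ^{-1},\qquad Y+Y^H\prec0,\qquad\|Z^{\pm1}-I\|\le\theta.$$
Moreover $\|ZYZ^{-1}-Y\|\le3\theta\epsilon^{-2b}\le\epsilon/2$. Hence $\mathbf A'(X)+\mathbf A'(X)^H\prec2(\alpha^*+\epsilon)I$, and Lemma 2 proves i.

3) In ii., the similar function $A'(\delta)$ has trace $0$ and determinant $y$, so $R\ge1$. With $P$ from Lemma 7, write
$$P^{1/2}A'(\delta)P^{-1/2}=\begin{bmatrix}u&v+k\\v-k&-u\end{bmatrix}.$$
The symmetric part has eigenvalues $\pm\sqrt{u^2+v^2}$, so $u^2+v^2<\epsilon^2$. The determinant gives $k^2=y+u^2+v^2$. Thus $k$ has constant sign for $0<y\le1$, and we may take it to be positive. Then $0\le k-\sqrt y\le\epsilon$ on $[0,1]$.

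Now $k$ is a quotient of polynomials in $y$ of degree at most $R$. Substituting $y=t^2$ gives a rational function of degree at most $2R$ within $\epsilon$ of $|t|$ on $[-1,1]$. Newman [18] proved that for $N\ge5$ every such approximation of degree at most $N$ has error at least $\frac12e^{-9\sqrt N}$. Take $N=2R+3$. □

**Remark 4.** The oscillator in ii. passes $\mathscr P_{\rm freq}$ at every positive level with a single repetition, whereas constant scalings need $\log^2(1/\epsilon)$ repetitions up to a constant. This quantifies the value of frequency information, a central theme of [22].

## 8. Distance to instability and $H_\infty$-performance

8.1. **Distance to instability.** Let $A(0)$ be stable. Let $d^*$ be the supremum of those $d$ for which the system is well-posed and stable on $dQ$, and assume $d^*<\infty$. For a relative tolerance, the constant depends only on the dimensions.

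**Corollary 2.** *Let $0<tol\le\frac12$. On the box $(1-tol)d^*Q$, the function $A(\delta)$ has a representation of order at most $K\log(2/tol)$ which passes $\mathscr P_{\rm freq}$ at level $0$, with $K=K(n,m,r)$ from Theorem 1. For the system (7), order at least $\frac1{38}\log(1/tol)$ is necessary.*

*Proof.* Since $(1+tol)(1-tol)d^*<d^*$, Theorem 1 applies to $A((1-tol)d^*\delta)$ with $\eta=tol$ and $a=0$. For (7) we have $d^*=1$, and Lemma 6 applies with $a=0$, $t_0=\sqrt{tol}$ and $t_1=1$. □

8.2. **Worst-case $H_\infty$-performance.** Consider now a representation of the plant
$$\begin{bmatrix}A(\delta)&B_w(\delta)\\C_z(\delta)&D_{zw}(\delta)\end{bmatrix},$$
well-posed and stable on $Q$, and let $h^*$ be its largest $H_\infty$-norm over $Q$. Let $(q,z)$ be the nominal frequency response to the input $(p,w)$. The $\mu$-upper bound with a full performance block certifies the level $\gamma$ if, at every $\omega\in\mathbb R\cup\{\infty\}$, some scaling satisfies (2) with $w$ in the role of $x$ and $\Pi=|z|^2-\gamma^2|w|^2$. Here we obtain asymptotic exactness, but no bound on the order.

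**Theorem 4.** *For every $\gamma>h^*$, some equivalent representation of the plant is certified at level $\gamma$ on $Q$.*

*Proof.* 1) By the strict bounded real lemma [26], for each $\delta\in Q$ there is $P\succ0$ with
$$W=\begin{bmatrix}-PA-A^TP&-PB_w&-C_z^T\\-B_w^TP&\gamma I&-D_{zw}^T\\-C_z&-D_{zw}&\gamma I\end{bmatrix}\succ0.\tag{11}$$
These inequalities are strict and convex in $P$. By a partition of unity and polynomial approximation, they have a polynomial solution $P(\delta)$. It remains a solution on some $Q_\eta$ where the plant is well-posed.

2) Let $\psi=\det(I-D\Delta)$. Proposition 2 gives positive representations of $P$, $\psi$ and $\psi^2W$. A congruence with $\boldsymbol\psi^{-1}I$ yields a positive representation of $W$. Its last two diagonal blocks are $\gamma\mathbf Y_2$ and $\gamma\mathbf Y_3$, where the $\mathbf Y_i\succ0$ represent identity matrices.

Apply a further congruence with $\operatorname{diag}[I,\,2(I+\mathbf Y_2)^{-1},\,2(I+\mathbf Y_3)^{-1}]$, which represents the identity. Since $4t/(1+t)^2\le1$, we obtain a representation $\mathbf W\succ0$ of $W$ with $\mathbf W_{22},\mathbf W_{33}\preceq\gamma I$.

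3) Multiplying the ordered representation of $\psi PA$ by $\boldsymbol\psi^{-1}$ gives a regular representation $\mathbf N$ of $PA$. Then
$$\mathbf A=\tfrac12\mathbf P^{-1}(\mathbf N-\mathbf N^T-\mathbf W_{11}),\quad\mathbf B_w=-\mathbf P^{-1}\mathbf W_{12},\quad\mathbf C_z=-\mathbf W_{31},\quad\mathbf D_{zw}=-\mathbf W_{32}$$
form a regular representation of the plant. It satisfies (11) at every $X\in\mathcal X$, with conjugate transposes. So its value at $X$ is stable and has $H_\infty$-norm less than $\gamma$.

Fix $\omega$, and let $(w,p)\ne0$ solve $p=\Delta(X)q$. Stability and regularity force $w\ne0$, and therefore $|z|<\gamma|w|$. Lemma 1 provides the scaling. □

## 9. Conclusion

For real parameters, the conservatism of frequency-dependent $(D,G)$-scalings can be made arbitrarily small by the choice of the LFT alone. For the spectral abscissa and the distance to instability, a logarithmic number of repetitions suffices. With three parameters this rate is optimal.

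We have not determined whether a bounded number of repetitions suffices for $\mathscr P_{\rm freq}$ when $m=2$. For constant scalings and $m\ge2$ there remains a gap between $\log^2(1/\epsilon)$ and $\log^3(1/\epsilon)$, and Theorem 4 has no rate. The main practical question is whether good redundant representations can be found cheaply, for instance from the incumbent of the local solver.
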